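\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Proving Convergence of TE/KE-$Q$-Learning with One Scalar Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
TE/KE-$Q$-Learning, due to Waltz and Okhrin, controls maximization bias by replacing the maximum in the $Q$-Learning target with an average weighted by two-sample test statistics. The existing argument for its convergence relies on a general theorem of stochastic approximation. We give a short, self-contained proof under the same assumptions. Probability is used once, to show that a noise series defined at the optimal action-values converges. One elementary lemma on real sequences then handles both the variance estimates and the estimation error, whose limit superior $L$ is shown to satisfy $L\le\gamma L$. No auxiliary noise recursion, rescaling, or induction over shrinking error bounds is needed. The proof also avoids a step of the original argument that can fail when optimal actions are tied.
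\end{abstract}

\begin{keyword}
reinforcement learning \sep $Q$-learning \sep almost sure convergence \sep two-sample testing
\end{keyword}

\end{frontmatter}

\section{Introduction}
Whether a temporal-difference algorithm finds the optimal action-values is a basic question of reinforcement learning, answered for $Q$-Learning by \cite{watkins}, \cite{tsitsiklis}, and \cite{jaakkola}. Since the maximum in the $Q$-Learning target causes overestimation, \cite{hasselt}, \cite{deramo}, and others have suggested different targets, and each of them raises the question again.

\cite{waltz} introduced the $T$-Estimator (TE) and its generalization, the $K$-Estimator (KE). Both weight each action through a test statistic that compares it with a greedy action. Theorem~1 of that paper states that the resulting tabular algorithms converge with probability~1. The proof, sketched in its Appendix~D, combines two lemmata on the effective sample size with a stochastic approximation result of \cite{singh}. The latter carries most of the difficulty and itself builds on the convergence theorem of \cite{jaakkola}.

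We prove the theorem directly. Adding the tail of the noise series to the error cancels the noise and leaves a recursion that contracts in each coordinate. Apart from the Bellman equation, the only external result we use is that \emph{a martingale $(M_t)$ with $\sup_t\operatorname{E}(M_t^2)<\infty$ converges to a finite limit with probability~1} \citep[Section~12.1]{williams}.

Section~\ref{sec:setup} describes the algorithm and states the theorem, and Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:weights} examines the weights and compares the proof with the original one. Section~\ref{sec:related} discusses other convergence proofs and the origin of our ingredients, and Section~\ref{sec:conclusion} concludes.

\section{Tabular TE/KE-$Q$-Learning}\label{sec:setup}
\subsection{Problem Definition}
Consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition probabilities $\mathcal P$, random rewards with means $\bar r(s,a)$, and discount factor $\gamma$. In the finite discounted case, the optimal action-values satisfy the Bellman equation \citep[Section~6.2]{puterman}:
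\begin{equation}\label{eq:bellman}
Q^*(s,a)=\bar r(s,a)+\gamma\sum_{s'\in\mathcal S}\mathcal P(s'\mid s,a)\max_{b\in\mathcal A}Q^*(s',b).
\end{equation}

At time $t=0,1,\ldots$, the agent visits a pair $(s_t,a_t)$ and picks a learning rate $\tau_t(s_t,a_t)$, while $\tau_t(s,a)=0$ for all other pairs. It then observes a reward $r_t$ and a successor state $s_t'$. Formally, there is a filtration $(\mathcal F_t)$ such that $s_t,a_t,\tau_t$ are $\mathcal F_t$-measurable and $r_t,s_t'$ are $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, the reward has mean $\bar r(s_t,a_t)$ and $s_t'$ has distribution $\mathcal P(\cdot\mid s_t,a_t)$. These are the usual conventions, under which \cite{waltz} apply the result of \cite{singh}. Actions and learning rates may depend on the whole history, and we do not require $s_{t+1}=s_t'$.

We call a real function on $\mathcal S\times\mathcal A$ a table. Operations and inequalities on tables are entrywise, and $\|\cdot\|$ is the maximum norm.

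\subsection{Algorithm and Convergence Theorem}
The algorithm stores action-value estimates $Q_t$, process variances $\sigma_t^2$, and two tables $\omega_t,\nu_t$ that define the effective sample size $(\omega_t)^2/\nu_t$. The initial table $Q_0$ is arbitrary, $\sigma_0^2>0$, and $0<\omega_0,\nu_0\le1$. Given the target $y_t$, the updates are:
\begin{equation}\label{eq:updates}
\begin{aligned}
Q_{t+1}&=(1-\tau_t)Q_t+\tau_ty_t, &
\sigma_{t+1}^2&=(1-\tau_t)\left[\sigma_t^2+\tau_t(y_t-Q_t)^2\right],\\
\omega_{t+1}&=(1-\tau_t)\omega_t+\tau_t, &
\nu_{t+1}&=(1-\tau_t)^2\nu_t+\tau_t^2.
\end{aligned}
\end{equation}
The variance of $Q_t$ is estimated by $V_t=\sigma_t^2\nu_t/(\omega_t)^2$. With $a^*$ any maximizer of $Q_t(s,\cdot)$, the gap and the test statistic of an action are:
\begin{equation*}
g_t(s,a)=Q_t(s,a^*)-Q_t(s,a),\qquad
T_t(s,a)=\frac{-g_t(s,a)}{\sqrt{V_t(s,a)+V_t(s,a^*)}}.
\end{equation*}
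Let $\kappa:(-\infty,0]\to[0,\infty)$ be a non-decreasing kernel with $\kappa(0)>0$ and $\kappa(T)\to0$ as $T\to-\infty$. The weights and the target are:
\begin{equation}\label{eq:target}
p_t(s,a)=\frac{\kappa[T_t(s,a)]}{\sum_{b\in\mathcal A}\kappa[T_t(s,b)]},\qquad
y_t=r_t+\gamma\sum_{a\in\mathcal A}p_t(s_t',a)Q_t(s_t',a).
\end{equation}
A learning rate of one produces a zero variance. If the denominator of $T_t$ vanishes, we therefore set $T_t=0$ for a zero gap and $T_t=-\infty$ otherwise, with $\kappa(-\infty)=0$.

This defines KE-$Q$-Learning. TE-$Q$-Learning at level $\alpha\in(0,0.5]$ is the case $\kappa(T)=\mathcal I[T\ge\Phi^{-1}(\alpha)]$, where $\mathcal I$ is the indicator function and $\Phi$ the standard Gaussian distribution function.

\begin{Theorem}[\citealp{waltz}]\label{thm:main}
Suppose that:
\begin{enumerate}
\item $\mathcal S$ and $\mathcal A$ are finite.
\item $0\le\gamma<1$.
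\item With probability 1, every pair $(s,a)$ has $\tau_t(s,a)\in[0,1]$ for all $t$, $\sum_t\tau_t(s,a)=\infty$, and $\sum_t\tau_t^2(s,a)<\infty$.
\item The rewards are bounded.
\item Every pair $(s,a)$ is visited infinitely many times.
\end{enumerate}
Then, with probability 1, $Q_t(s,a)\to Q^*(s,a)$ for all $s\in\mathcal S$, $a\in\mathcal A$.
\end{Theorem}

Condition 5 follows from condition 3 and is not used separately.

\section{Proof of Convergence}\label{sec:proof}
\subsection{A Scalar Lemma}

\begin{Lemma}\label{lem:scalar}
Let $x_t,u_t,e_t$ be real numbers and $\tau_t\in[0,1]$. Suppose that $\sum_t\tau_t=\infty$, that $\sum_te_t$ converges (not necessarily absolutely), and that
\begin{equation*}
x_{t+1}\le(1-\tau_t)x_t+\tau_tu_t+e_t\qquad\text{for all }t\ge0.
\end{equation*}
Then $\limsup_tx_t\le\limsup_tu_t$.
\end{Lemma}
\begin{proof}
Take any real $c>\limsup_tu_t$. The tails $\rho_t=\sum_{k\ge t}e_k$ tend to zero. Since $e_t+\rho_{t+1}=\rho_t$, the numbers $z_t=x_t+\rho_t-c$ satisfy
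\begin{equation*}
z_{t+1}\le(1-\tau_t)z_t+\tau_t(u_t+\rho_t-c)\le(1-\tau_t)z_t
\end{equation*}
from some time $t_0$ on. Hence $z_t\le|z_{t_0}|\exp\bigl(-\sum_{k=t_0}^{t-1}\tau_k\bigr)\to0$, which gives $\limsup_tx_t\le c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\emph{Step 1: The noise series converges.}
By condition 4 and (\ref{eq:bellman}), the variables
\begin{equation*}
\xi_t=r_t+\gamma\max_bQ^*(s_t',b)-Q^*(s_t,a_t)
\end{equation*}
satisfy $|\xi_t|\le C$ for a constant $C$, and $\operatorname{E}(\xi_t\mid\mathcal F_t)=0$. Fix a pair $(s,a)$, which we omit from the notation, and an integer $n\ge1$. The indicators $I_t=\mathcal I(\sum_{k\le t}\tau_k^2\le n)$ are $\mathcal F_t$-measurable, and $\sum_tI_t\tau_t^2\le n$. Thus the partial sums of $\sum_tI_t\tau_t\xi_t$ form a martingale with second moments at most $C^2n$, and they converge with probability~1. By condition 3, almost every path has an $n$ for which all $I_t$ equal one. Consequently, with probability~1,
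\begin{equation}\label{eq:noise}
\sum_t\tau_t(s,a)\,\xi_t\quad\text{converges for every pair }(s,a).
\end{equation}
Fix a path on which (\ref{eq:noise}) and conditions 3 and 4 hold. The rest of the proof is deterministic.

\medskip
\noindent\emph{Step 2: The variance estimates vanish.}
Choose $B$ with $\sup_t|r_t|\le(1-\gamma)B$, $\|Q_0\|\le B$, and $\sigma_0^2\le4B^2$. Since $\|Q_t\|\le B$ implies $|y_t|\le B$, induction in (\ref{eq:updates}) gives:
\begin{equation*}
\|Q_t\|\le B,\qquad0\le\sigma_t^2\le4B^2,\qquad\omega_0\le\omega_t\le1.
\end{equation*}
Moreover, $0\le\nu_{t+1}\le(1-\tau_t)\nu_t+\tau_t^2$, so Lemma~\ref{lem:scalar} with $u_t=0$ and $e_t=\tau_t^2$ yields $\nu_t\to0$ in every entry. Therefore $0\le V_t\le4B^2\nu_t/(\omega_0)^2\to0$.

\medskip
\noindent\emph{Step 3: The weighted average approaches the maximum.}
In every state, the two differ by at most $\delta_t=\max_s\sum_ap_t(s,a)g_t(s,a)$. Let $m>0$. If $g_t(s,a)>m\sqrt{2\|V_t\|}$, then $T_t(s,a)<-m$. In that case $p_t(s,a)\le\kappa(-m)/\kappa(0)$, because $a^*$ contributes $\kappa(0)$ to the denominator in (\ref{eq:target}). All gaps lie in $[0,2B]$, so
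\begin{equation}\label{eq:delta}
0\le\delta_t\le m\sqrt{2\|V_t\|}+2B|\mathcal A|\,\frac{\kappa(-m)}{\kappa(0)}.
\end{equation}
Letting $t\to\infty$ and then $m\to\infty$ shows that $\delta_t\to0$.

\medskip
\noindent\emph{Step 4: The error vanishes.}
Put $\Delta_t=Q_t-Q^*$ and $L=\limsup_t\|\Delta_t\|$, which is finite by Step~2. We have $y_t=Q^*(s_t,a_t)+\gamma\eta_t+\xi_t$, where
\begin{equation*}
\eta_t=\sum_ap_t(s_t',a)Q_t(s_t',a)-\max_bQ^*(s_t',b).
\end{equation*}
Comparing both terms with $\max_bQ_t(s_t',b)$ gives $|\eta_t|\le\delta_t+\|\Delta_t\|$, so $\limsup_t|\eta_t|\le L$ by Step~3. Since $\tau_t$ is zero outside the visited pair, every entry obeys
\begin{equation*}
\Delta_{t+1}=(1-\tau_t)\Delta_t+\tau_t\gamma\eta_t+\tau_t\xi_t.
\end{equation*}
By (\ref{eq:noise}), Lemma~\ref{lem:scalar} applies with $x_t=\pm\Delta_t(s,a)$, $u_t=\pm\gamma\eta_t$, and $e_t=\pm\tau_t(s,a)\xi_t$. It gives $\limsup_t|\Delta_t(s,a)|\le\gamma L$. Taking the maximum over the finitely many pairs, we obtain $L\le\gamma L$, and hence $L=0$.\qed

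\section{On the Role of the Weights}\label{sec:weights}
\subsection{Ties: A Two-Action Example}\label{sec:ties}
\cite{waltz} infer from $V_t\to0$ that the statistics of the non-maximizing actions tend to $-\infty$, so that their weights vanish. However, the gaps can shrink faster than the standard errors.

Take one state, two actions, the constant reward $1$, and $\gamma=0$, with $Q_0=0$ and $\sigma_0^2=\omega_0=\nu_0=1$. Play the actions alternately, and use the learning rate $1/(n+1)$ at the $n$-th visit of an action. All conditions of Theorem~\ref{thm:main} hold. As computed in \ref{app:example}, the second action is strictly non-maximizing at every odd time, and yet
\begin{equation}\label{eq:example}
-\frac1{n+2}\le T_{2n+1}(s,2)<0\qquad\text{for all }n\ge0.
\end{equation}
Its weight tends to $1/2$ for $\kappa=\Phi$, and for the TE with any $\alpha<0.5$. Step~3 is unaffected, since it bounds the product of weight and gap.

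\subsection{Other Weighting Schemes}
The proof uses the kernel only through an upper bound on the weights, which gives the following extension.

\begin{Corollary}\label{cor:weights}
Let $\varphi:[-\infty,0)\to[0,\infty)$ be non-decreasing with $\varphi(T)\to0$ as $T\to-\infty$. Theorem~\ref{thm:main} remains true if the $p_t(s,\cdot)$ are any probability vectors such that $p_t(s,a)\le\varphi[T_t(s,a)]$ whenever $T_t(s,a)<0$.
\end{Corollary}
\begin{proof}
Replace $\kappa(-m)/\kappa(0)$ by $\varphi(-m)$ in Step~3. Elsewhere, we only used that the weights are non-negative and sum to one.
\end{proof}

For instance, the level of the TE may vary arbitrarily over time within $[\alpha_{\min},0.5]$, where $\alpha_{\min}>0$: take $\varphi(T)=\mathcal I[T\ge\Phi^{-1}(\alpha_{\min})]$. A second instance, anticipated by \cite{waltz}, is Weighted $Q$-Learning \citep{deramo} run with the variance estimates $V_t$. There, $p_t(s,a)$ is the probability that $a$ maximizes independent variables $Z_b\sim\mathcal N[Q_t(s,b),V_t(s,b)]$, with ties broken by a fixed rule. For $T_t(s,a)<0$, this is at most $\mathbb P(Z_a\ge Z_{a^*})=\Phi[T_t(s,a)]$.

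\subsection{Discussion}
Three differences from the original argument account for the simplification:
\begin{enumerate}
\item \emph{No stochastic approximation theorem is invoked.} Lemma~\ref{lem:scalar} with Steps~1 and~4 replaces the result of \cite{singh} and the theorem of \cite{jaakkola} behind it. We never take a conditional mean or variance of the KE target.
\item \emph{The effective sample size needs no lemmata of its own.} The table $\omega_t$ is non-decreasing, and $\nu_t\to0$ is another instance of Lemma~\ref{lem:scalar}.
\item \emph{The weights need not converge.} Inequality (\ref{eq:delta}) treats all kernels at once, with or without ties.
\end{enumerate}

Two details of Algorithm~1 in \cite{waltz} are covered as well. That pseudocode refreshes the effective sample size before computing the target, which replaces $V_t$ by $\sigma_t^2\nu_{t+1}/(\omega_{t+1})^2$. By Step~2, this also tends to zero. It further allows terminal states, whose values are fixed at zero. For a terminal $s_t'$, we simply have $\eta_t=0$.

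\section{Related Works}\label{sec:related}
We know of no earlier proof of Theorem~\ref{thm:main} other than the sketch of \cite{waltz}. Since the TE with $\alpha=0.5$ gives ordinary $Q$-Learning, the proofs for that algorithm are the natural further comparison. \cite{watkins} construct an auxiliary MDP, the action-replay process. The elementary exposition of \cite{regehr} follows this route for deterministic rewards, and it also cites a Robbins--Monro theorem and iterates an error bound over a sequence of time intervals. \cite{jaakkola} split the error into two processes and use a rescaling argument. The note of \cite{melo} is short because it quotes their theorem. \cite{tsitsiklis} and \cite{bertsekas} introduce auxiliary noise recursions and proceed by induction over geometrically shrinking bounds, a scheme that is still used by \cite{light} and \cite{chang}. \cite{karandikar} and \cite{belomestny} start from martingale convergence, as we do, and then estimate noise sums weighted by products of the factors $1-\tau_k$. None of these constructions is needed here. For ordinary $Q$-Learning, our proof consists of Lemma~\ref{lem:scalar}, Steps~1 and~4, and the bound $\|Q_t\|\le B$.

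The individual ingredients have precedents. For non-negative $x_t$ and $e_t$, Lemma~\ref{lem:scalar} is essentially a standard tool of fixed-point theory \citep[Lemma~2.5]{xu}. Adding a tail of the noise series is a simple form of the perturbed-state method of stochastic approximation \citep{kushner}. Closest to our use of the lemma are \cite{du}, who study $Q$-Learning for linear-quadratic control. They combine a deterministic comparison lemma of this type with an auxiliary noise recursion, whose convergence they take from Dvoretzky's theorem. Evaluating the noise at $Q^*$ is an idea found in \cite{szepesvari} and \cite{wainwright}, and the inductive bound on $Q_t$ appears in \cite{gosavi}.

Finally, the plan of treating the KE as a vanishing perturbation of the maximum, by way of $V_t\to0$, is that of \cite{waltz}. \cite{barber} treats averaged targets under the assumption that the weight of the greedy action tends to one, which fails in Section~\ref{sec:ties}. For Boltzmann weights, \cite{pan} bound the distance between the average and the maximum directly, and (\ref{eq:delta}) plays the same role for general kernels.

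\section{Conclusion}\label{sec:conclusion}
Under the conditions of Theorem~\ref{thm:main}, TE/KE-$Q$-Learning converges on every path along which the finitely many series (\ref{eq:noise}) converge, and almost every path has this property. One scalar lemma, used for the effective sample size and for the error, suffices to show this. The same proof covers time-varying significance levels that are bounded away from zero, as well as Weighted $Q$-Learning with the same variance estimates.

\appendix

\section{Calculations for Section \ref{sec:ties}}\label{app:example}
All targets equal one, and the $n$-th visit of an action has $1-\tau=n/(n+1)$. By induction in (\ref{eq:updates}), the entries of an action after $n\ge0$ visits satisfy:
\begin{equation*}
Q=1-\frac1{n+1},\qquad\omega=1,\qquad\nu=\frac1{n+1},\qquad\sigma^2\ge\frac1{n+1}.
\end{equation*}
In particular, $V\ge(n+1)^{-2}$. At time $2n+1$, the first action has been updated $n+1$ times and the second $n$ times. The gap of the second action is therefore $1/[(n+1)(n+2)]$, while the denominator of its statistic is at least $1/(n+1)$. This proves (\ref{eq:example}). At even times, both gaps are zero.

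\end{document}
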